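# Nonparametric Regression with Common Shocks without Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Souza-Rodrigues (2016) derives the probability limit, the rate of convergence and the mixed normal limit of the Nadaraya–Watson estimator for data that are i.i.d. given a common shock with values in a separable metric space. This paper removes both requirements. Instead, the density of each unit's regressors, and its product with the regression function, are assumed to be smooth of order $s$ conditionally on the shock *and on the other observations*. For conditionally i.i.d. data this is the usual smoothness hypothesis. Under it, and under routine moment, kernel and positivity conditions, all three conclusions hold. The estimand is the regression given the shock and a random subset of the units, and it equals the original estimand when the data are conditionally i.i.d.

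Suppose further that, with $k$ regressors, the bandwidth satisfies $nh^{k+2s}\to0$ and the variance estimate does not degenerate. I give a necessary and sufficient condition for the usual t-test to have correct asymptotic size. For a smooth null regression function, pairwise conditionally uncorrelated errors suffice. The bandwidth restriction cannot be relaxed, even if there is no smoothing bias and any fixed number of the observations are i.i.d.

*JEL Classifications:* C13, C14, C21.

*Keywords:* Nonparametric regression, common shocks, cross-sectional dependence, exchangeability, martingales.

## 1 Introduction

Units in a cross-section are dependent because they face the same environment and because they affect one another. Andrews (2005) models the first mechanism by taking the observations to be i.i.d. given a σ-field of common shocks. Souza-Rodrigues (2016), henceforth SR, brings that model to kernel regression. His Proposition 1 states that the Nadaraya–Watson estimator converges to the regression $m(x,C)$ given the shock $C$, at the rate $n^{-2/(4+k)}$, with a mixed normal limit. Besides conditional independence, he imposes topological restrictions on the shock. His model does not let one unit's outcome depend on another unit's characteristics, and it does not nest the spatial model of Robinson (2011).

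The purpose of this paper is to show that smoothness can do the work of conditional independence. I impose SR's smoothness conditions on the law of each observation given the shock and the rest of the sample. In his model the extra conditioning changes nothing. Outside his model it admits interference between units and strongly dependent regressors and errors. No mixing condition, distance, network, cluster or factor structure is used. With the moment, kernel and positivity conditions stated below, there are three results.

First, SR's three conclusions hold once the shock is enlarged by the data of $r$ randomly chosen units (Proposition 1). Any $r\to\infty$ gives consistency. Half of the sample gives the i.i.d. rate, and a vanishing fraction gives mixed normality when the estimator is undersmoothed. The enlargement serves only to describe the estimand. The estimator and its standard error are the usual ones.

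Second, I return to the original estimand (Proposition 2). With undersmoothing and a nondegenerate variance, the t statistic is a standard normal variable plus an asymptotically independent shift. The test has correct size exactly when the shift vanishes. For a smooth null function, this happens whenever a weighted sum of pairwise error covariances is asymptotically nonpositive. In particular, pairwise independence yields a central limit theorem, although it does not do so for ordinary sample means (Janson (1988), Pruss (1998)).

Third, the undersmoothing condition $nh^{k+2s}\to0$ is exact (Proposition 3). In the i.i.d. theory its role is to remove bias. Here it also removes all dependence of higher order, and without it normality can fail for an estimator that has no bias.

The closest limit theorems for kernel regression each restrict the form of the dependence. Hallin, Lu and Tran (2004) assume spatial mixing, and Jenish (2012) near-epoch dependence. Robinson (2011) takes the errors to be a linear process in independent innovations, and bounds the departure of the regressors' joint densities from product form. Shimizu (2024) assumes independent clusters, of size $o(n^{1/4})$ for asymptotic normality. Schafgans and Zinde-Walsh (2026) dispense with densities, for stationary strongly mixing data. Deb (2025) obtains mixed normal limits for conditionally centered sums in random fields by restricting how each conditional mean varies with the *other* observations. My hypothesis restricts only how a unit's conditional law varies with its *own* regressor. It is nonetheless a restriction: it excludes, for example, regressors that are shared within clusters. The results below therefore do not contain those just cited.

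The proof builds on several known ideas. Splitting a kernel sum into a martingale and a sum of smooth predictive densities is the method of Wu and Mielniczuk (2002) for linear time series. Martingale arguments for exchangeable variables and centering at predictive means appear in Weber (1980) and Berti, Pratelli and Rigo (2004). That conditioning on a few random coordinates removes most correlation is the "pinning" principle of Montanari (2008) and Raghavendra and Tan (2012). Song (2016) and Leung (2022) use random resampling to build new statistics that are robust to dependence.

What I add is the following. When the units are revealed in random order, smoothness forces the predictive density at a point to settle down at the nonparametric rate (Lemma 3). The predictable part of the estimator then acts as a common shock, and no decay of dependence is needed to control it.

Section 2 describes the model and gives examples. Section 3 states the results, and Section 4 concludes. All proofs of the propositions are in the Appendix.

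## 2 Regression Model and Conditional Densities

**Data Generation.** The observations are $Z_i=(X_i,Y_i)\in\mathbb R^k\times\mathbb R$, $i=1,\dots,n$. The common shocks are represented by an arbitrary σ-field $\mathcal C$, which may be trivial. The observations and $\mathcal C$ may change with $n$, and all are defined on one probability space. The observations need not be identically distributed.

Fix a point $x$, a smoothness order $s>0$ and an exponent $p\in(2,3]$. Let $L=L_n\ge1$ be a $\mathcal C$-measurable random variable with $L=O_p(1)$, and put $U=\{u:|u-x|<1/L\}$. Ratios with a zero denominator are set to zero.

### 2.1 Conditional Densities

A Euclidean random vector has a regular conditional distribution given any σ-field (Kallenberg (2002), Theorem 6.3). The space in which the shock takes its values is therefore irrelevant. What must be assumed is a smooth density near $x$.

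**Assumption 1.** *For each $i$ there are a σ-field $\mathcal H_i\supseteq\mathcal C\vee\sigma(Z_j:j\ne i)$ and random functions $f_i,g_i$, jointly measurable with respect to the Borel sets and $\mathcal H_i$, with the following properties.*

*(i) For every Borel set $B$,*
$$
P(X_i\in B\cap U\mid\mathcal H_i)=\int_{B\cap U}f_i(u)\,du,\qquad E[Y_i1\{X_i\in B\cap U\}\mid\mathcal H_i]=\int_{B\cap U}g_i(u)\,du .
$$

*(ii) $g_i(u)=\sum_{|\nu|<s}g_{i,\nu}(u-x)^\nu+R_i(u)$, with $\mathcal H_i$-measurable coefficients and*
$$
\frac1n\sum_iE[g_{i,\nu}^2\mid\mathcal C]\le L^2,\qquad \frac1n\sum_iE[R_i(u)^2\mid\mathcal C]\le L^2|u-x|^{2s}\quad(u\in U).
$$
*The functions $f_i$ have an expansion of the same kind.*

**Assumption 2.** *For all $t>0$,*
$$
\frac1n\sum_iE[(1+|Y_i|^p)1\{|X_i-x|\le t\}\mid\mathcal C]\le L\min(t^k,1).
$$

Smoothness is required only in mean square and on average over units. The freedom to enlarge $\mathcal H_i$ makes it easier to verify.

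**Example 1 (SR's model).** Let the data be i.i.d. given $\mathcal C=\sigma(C)$, and take $\mathcal H_i$ minimal. Then $f_i=f(\cdot|C)$ and $g_i=m(\cdot,C)f(\cdot|C)$. Assumption 1 with $s=2$ follows from the twice continuous differentiability in SR's Conditions 4 and 8.

**Example 2 (Dependent errors and regressors).** Let $\mathcal C$ be trivial and
$$
Y_i=m(X_i)+\sigma(X_i)V_i ,
$$
where $m$ and $\sigma$ are bounded and twice continuously differentiable. The vector $V$ is independent of the regressors and has $\sup_{i,n}E|V_i|^p<\infty$. Its law is otherwise arbitrary. Suppose that the density $f_i$ of $X_i$ given the other regressors, and its first two derivatives, are uniformly bounded near $x$. This holds for any jointly Gaussian regressors whose leave-one-out conditional covariance matrices are uniformly positive definite.

Let $\mathcal H_i$ be generated by $V$ and the other regressors. Then $g_i=(m+\sigma V_i)f_i$, and Assumptions 1 and 2 hold with $s=2$. The errors have the multiplicative form used by Robinson (2011), but $V$ need not be a linear process.

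**Example 3 (Interference).** Let $\mathcal C$ be trivial. Let the $X_i$ be i.i.d. on a bounded convex set, with a density $f$ that is twice continuously differentiable near the interior point $x$. Let
$$
(Y_1,\dots,Y_n)'=\Psi(X_1,\dots,X_n,\Lambda)+e,\qquad e\sim N(0,\tau^2I_n),
$$
where $\tau>0$ is fixed, $\Lambda$ is any latent variable, and $\Lambda$, $e$ and the regressors are independent. Suppose that $E[|\Psi_i|^3\mid X_1,\dots,X_n]$ is uniformly bounded. Suppose also that the first and second partial derivatives of the vector $\Psi$ in the coordinates of any one $X_i$ are continuous and uniformly bounded in Euclidean norm.

Let $\mathcal H_i$ be generated by $\Lambda$, all the outcomes and the other regressors. Write $d(u)$ for the change in $\Psi$ when $X_i$ is replaced by $u$. Bayes' formula gives
$$
f_i(u)=\frac{f(u)w(u)}{\int fw},\qquad w(u)=\exp\Big\{\frac{e'd(u)-|d(u)|^2/2}{\tau^2}\Big\},\qquad g_i=Y_if_i .
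$$
The vector $d(u)$ and its first two derivatives are bounded and independent of $e$. Hence $w(u)$, its first two derivatives and $1/w(u)$ have bounded moments of every order. By Jensen's inequality, so does $1/\int fw$. Hölder's inequality and Taylor's formula with integral remainder now give Assumption 1 with $s=2$. Assumption 2 is immediate.

### 2.2 The Enlarged Shock

Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$, independent of everything else. Put
$$
\mathcal G_t=\mathcal C\vee\sigma(Z_{\pi(1)},\dots,Z_{\pi(t)}),\qquad J=\pi(n),
$$
and for $0\le t<n$ define
$$
f(x|\mathcal G_t)=E[f_J(x)\mid\mathcal G_t],\qquad m(x,\mathcal G_t)=\frac{E[g_J(x)\mid\mathcal G_t]}{f(x|\mathcal G_t)} .\tag{1}
$$
These are the regressor density and the regression function of a randomly chosen unit, given the shock and the data of $t$ other units. They involve neither a kernel nor a bandwidth. In Example 1 they equal $f(x|C)$ and $m(x,C)$ for every $t$.

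## 3 Regression Estimator

Write $h=h_n$, $K_i=K((X_i-x)/h)$, $N=nh^k$, $\kappa=\int K^2$ and $\beta=s/(2s+k)$. The estimators are
$$
\widehat m(x)=\frac{\sum_iK_iY_i}{\sum_iK_i},\qquad \widehat f(x)=\frac1N\sum_iK_i,\qquad \widehat v=\frac{\sum_iK_i^2(Y_i-\widehat m(x))^2}{N\widehat f(x)^2}.
$$

**Condition 1.** *$K$ is Borel, $\int K=1$, and $\int u^\nu K(u)\,du=0$ for $0<|\nu|<s$. Moreover $\int|u|^s|K(u)|\,du<\infty$ and $\sup_u(1+|u|)^{k+s}|K(u)|<\infty$.*

**Condition 2.** *$h\to0$ and $N\to\infty$.*

**Condition 3.** *$\lim_{\epsilon\downarrow0}\limsup_nP(\widehat f(x)<\epsilon)=0$.*

Lemma 3 shows that $\widehat f(x)-f(x|\mathcal G_r)\xrightarrow{p}0$ whenever $r\to\infty$ and $r\le n/2$. Condition 3 thus says that the conditional density stays away from zero, and it does not depend on the bandwidth.

Let $\mathcal G$ be a σ-field depending on $n$, and let $v_n\geq0$ be $\mathcal G$-measurable. Call $\zeta_n$ *asymptotically $N(0,v_n)$ given $\mathcal G$* if
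$$
E[e^{\mathrm i\lambda_n\zeta_n}\mid\mathcal G]-e^{-\lambda_n^2v_n/2}\xrightarrow{p}0
$$
for every $\mathcal G$-measurable sequence $\lambda_n=O_p(1)$. This is mixed normality in a form that does not require $v_n$ to converge. Finally, define
$$
v_n=\frac{E[K_J^2\{Y_J-m(x,\mathcal G_r)\}^2\mid\mathcal G_r]}{h^kf(x|\mathcal G_r)^2},\qquad 
\widetilde m(x)=\frac{\sum_iK_{\pi(i)}E[Y_{\pi(i)}\mid\mathcal G_{i-1},X_{\pi(i)}]}{\sum_iK_i}.
$$

**Proposition 1.** *Let Assumptions 1–2 and Conditions 1–3 hold. Let $r=r_n\to\infty$ with $r\le n/2$. Then:*

1. *$\widehat m(x)-m(x,\mathcal G_r)\xrightarrow{p}0$.*

2. *$\widehat m(x)-m(x,\mathcal G_r)=O_p(h^s+N^{-1/2}+r^{-\beta})$. In particular, the error is $O_p(n^{-s/(2s+k)})$ when $h\asymp n^{-1/(2s+k)}$ and $r\asymp n$.*

3. *Suppose that $r/n\to0$ and $rh^k\to\infty$. Then $v_n=O_p(1)$, $\widehat v-v_n\xrightarrow{p}0$, and:*

   *(i) $\sqrt N\{\widehat m(x)-\widetilde m(x)\}$ is asymptotically $N(0,v_n)$ given $\mathcal G_r$;*

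   *(ii) if also $nh^{k+2s}\to0$ and $Nr^{-2\beta}\to0$, then $\sqrt N\{\widehat m(x)-m(x,\mathcal G_r)\}$ is asymptotically $N(0,v_n)$ given $\mathcal G_r$.*

Call $r$ *admissible* if $r/n\to0$, $rh^k\to\infty$ and $Nr^{-2\beta}\to0$. Since $Nn^{-2\beta}=(nh^{k+2s})^{k/(k+2s)}$, admissible sequences exist whenever $nh^{k+2s}\to0$. It is enough to let $r/n\to0$ slowly.

**Remark 1.** In Example 1, $m(x,\mathcal G_r)=m(x,C)$, and $\widetilde m(x)$ is the expectation of $\widehat m(x)$ given $C$ and the regressors. If the conditional variance $\sigma^2(\cdot,C)$ is continuous at $x$, then $v_n\to\kappa\sigma^2(x,C)/f(x|C)$. With $s=2$, the four statements above then become the four statements of SR's Proposition 1.

My side conditions differ from his printed ones in three routine respects. I use $nh^k\to\infty$ in place of $nh\to\infty$. I ask for kernel tails of order $|u|^{-k-2}$. I bound the $p$th moment of the outcome locally at $x$ as well as globally. Parts 1 and 2 use Assumption 2 only with $p=2$.

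**Remark 2.** The estimand depends little on how it is constructed. Take two choices of $(\mathcal C,\pi)$ that satisfy the assumptions, and apply part 2 to each with $h=n^{-1/(2s+k)}$. The two estimands differ by $O_p(r^{-\beta})$.

**Remark 3.** The term $r^{-\beta}$ cannot be improved. Take $x=0$, $X_i$ i.i.d. uniform on $[-\frac12,\frac12]^k$, and
$$
Y_i=\eta b^s\phi(X_i/b)+e_i,\qquad b=r^{-1/(2s+k)} .
$$
Here $\eta$ and the $e_i$ are standard normal and independent of each other and of the regressors. The function $\phi:\mathbb R^k\to[0,1]$ is smooth, has compact support and equals one on the unit ball. The assumptions hold both with $\mathcal C=\sigma(\eta)$ and with $\mathcal C$ trivial. The first choice gives $\widehat m(0)=\eta r^{-\beta}+O_p(h^s+N^{-1/2})$. The second gives $m(0,\mathcal G_r)=r^{-\beta}E[\eta|\mathcal G_r]$. Given $\mathcal G_r$, the variable $\eta$ is normal, with variance tending in probability to $(1+\int\phi^2)^{-1}>0$. So the error has exact order $r^{-\beta}$ when that term dominates.

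A researcher usually wants to test a hypothesis about a regression function that does not involve sampled units. Let $m_0(\cdot)$ be a $\mathcal C$-measurable random function, such as $m(\cdot,C)$ or a nonrandom null. Put $\varepsilon_i=Y_i-m_0(X_i)$ and
$$
T_n=\sqrt{N/\widehat v}\,\{\widehat m(x)-m_0(x)\},\qquad \delta_n=\sqrt{N/v_n}\,\{m(x,\mathcal G_r)-m_0(x)\},
$$
$$
\gamma_n=\frac1N\sum_{i\ne j}E[K_iK_j\varepsilon_i\varepsilon_j\mid\mathcal C].
$$

**Condition 4.** *Assumptions 1 and 2 also hold with $(\varepsilon_i,\,g_i-m_0f_i)$ in place of $(Y_i,g_i)$.*

By multiplying expansions, Condition 4 holds if $m_0$ is bounded and has a Taylor expansion at $x$ with remainder of order $s$, all bounds being $O_p(1)$.

**Proposition 2.** *Let Assumptions 1–2 and Conditions 1–3 hold. Suppose that $nh^{k+2s}\to0$, that $\widehat v$ is bounded away from zero in probability, and that $r$ is admissible.*

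1. *For every $z$, $P(T_n\le z\mid\mathcal G_r)-\Phi(z-\delta_n)\xrightarrow{p}0$. Consequently, for each $\alpha\in(0,1)$, the rejection probability of the two-sided level-$\alpha$ test has lower limit at least $\alpha$. It tends to one if and only if $|\delta_n|\xrightarrow{p}\infty$. It tends to $\alpha$ if and only if $\delta_n\xrightarrow{p}0$, and this is equivalent to $T_n\xrightarrow{d}N(0,1)$.*

2. *Under Condition 4, $\min(\gamma_n,0)\xrightarrow{p}0$ and $\delta_n=O_p\big(\sqrt{\max(\gamma_n,0)}\big)+o_p(1)$. Hence*
$$
\max(\gamma_n,0)\xrightarrow{p}0\quad\Longrightarrow\quad T_n\xrightarrow{d}N(0,1).
$$
*In particular, $T_n\xrightarrow{d}N(0,1)$ if $E[\varepsilon_i\varepsilon_j\mid X_i,X_j,\mathcal C]=0$ for all $i\ne j$.*

Part 1 extends the dichotomy in SR's Remark 4 to the present setting and covers the cases between its two extremes. Part 2 retains SR's estimand and his limit law for the t statistic, with conditional independence reduced to a condition on pairs.

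**Remark 4.** In Example 2 with $m_0=m$, conditioning on the other regressors gives $E|K_iK_j|=O(h^{2k})$. So, if $nh^{k+4}\to0$ and $\widehat f(x)$ and $\widehat v$ stay away from zero, the t-test is valid whenever
$$
\frac{h^k}{n}\sum_{i\ne j}|E V_iV_j|\to0 .
$$
Nothing is required of the higher-order dependence of $V$.

If in addition the regressors are i.i.d. and $\sigma>0$, then (1) and Lemma 2 give $m(x,\mathcal G_r)=m(x)+\sigma(x)\bar V+O_p(r^{-1/2})$, where $\bar V$ is the sample mean of the $V_i$. The test is then valid if and only if $\sqrt N\,\bar V\xrightarrow{p}0$. This formula also accounts for the contrast in SR's Remark 2: the estimand reduces to Robinson's nonrandom limit exactly when $\bar V$ vanishes.

The last result shows that the bandwidth restriction in Proposition 1.3(ii) and Proposition 2 is needed for a reason unrelated to bias.

**Proposition 3.** *Let $K$ and $h$ satisfy Conditions 1–2 and $\liminf nh^{k+2s}>0$. Let $x=0$, $m_0=0$, and fix an integer $q\ge2$. There are data with trivial $\mathcal C$ that satisfy Assumptions 1–2 and Conditions 3–4 and have the following properties.*

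1. *Any $2q-1$ of the observations are i.i.d., with $X_i$ uniform on $[-\frac12,\frac12]^k$ and $Y_i$ an independent symmetric sign. In particular $\gamma_n=0$.*

2. *$\widehat v\xrightarrow{p}\kappa$, and for some constants $\theta,\rho>0$,*
$$
Ee^{\mathrm i\lambda T_n}\to e^{-\lambda^2/2}\big\{1+\theta(2\cosh\rho\lambda-2)^q\big\}.
$$

3. *There are no σ-fields $\mathcal G$ and $\mathcal G$-measurable centerings $c_n$ for which $\sqrt N\{\widehat m(0)-c_n\}$ is asymptotically $N(0,\kappa)$ given $\mathcal G$.*

## 4 Conclusion

When conditional laws given the rest of the sample are smooth, an undersmoothed kernel regression behaves as it would under a common shock, whatever the source of the dependence. For a smooth null and a nondegenerate variance, a condition on pairwise covariances then justifies the usual t-test. The results are pointwise, and the bandwidth is nonrandom. Uniform bands and data-driven bandwidths are not treated here.

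## A Appendix: Proofs

### A.1 Reductions

The event $\{L\le L_0\}$ belongs to $\mathcal C$, and its probability is close to one for large $L_0$ and $n$. Conditioning on it does not change conditional expectations given σ-fields that contain $\mathcal C$. In proving $O_p$ and $o_p$ statements we may therefore assume that $L$ is a constant. The letter $A$ denotes constants that depend only on $k,s,p,K,L$ and on the truncation levels called $B$ below. The norm $\|\cdot\|$ is that of $L^2(P)$.

Relabel the units by $\pi$, writing $(Z_i,f_i,g_i)$ for $(Z_{\pi(i)},f_{\pi(i)},g_{\pi(i)})$. The new $\mathcal H_i$ is the σ-field that agrees with $\sigma(\pi)\vee\mathcal H_j$ on $\{\pi(i)=j\}$. The estimators are unchanged, and Assumption 1(i) still holds. The triples $(Z_i,f_i,g_i)$ are now exchangeable given $\mathcal C$, so the averaged bounds in Assumptions 1 and 2 hold for each unit separately. Also $\mathcal G_t\subseteq\mathcal H_i$ for $i>t$.

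Write $E_t=E[\,\cdot\mid\mathcal G_t]$ and
$$
F_t=E_tf_n(x),\qquad G_t=E_tg_n(x),\qquad \xi_i(b)=b^{-k}K\Big(\frac{X_i-x}b\Big)Y_i .
$$
By exchangeability, the index $n$ under $E_t$ can be replaced by any $i>t$. Every statement about $(Y_i,g_i,G_t)$ below also holds for $(1,f_i,F_t)$, with the same proof. A bar denotes an average over all $n$ units.

### A.2 Four Lemmas

**Lemma 1.** *Let $0<b\le1$, $1\le a\le4$ and $0\le t<n$. Then*
$$
E\Big[(1+|Y_i|^p)\Big|K\Big(\frac{X_i-x}b\Big)\Big|^a\Big]\le Ab^k,\qquad \|E_t\xi_n(b)-G_t\|\le Ab^s,\qquad \|G_t\|\le A .
$$

*Proof.* By Condition 1, $|K(v)|^a\le A\sum_{j\ge0}2^{-j(k+s)}1\{|v|\le2^j\}$. Assumption 2 then gives the first bound. The third follows from Assumption 1(ii).

For the second, note that $b^{-k}|K((u-x)/b)|\le Ab^s$ for $u\notin U$. So the part of $\xi_n(b)$ with $X_n\notin U$ has norm at most $Ab^s$. The conditional mean of the other part given $\mathcal H_n$ is
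$$
\int_{|v|<1/(Lb)}K(v)g_n(x+bv)\,dv .
$$
Insert the expansion of $g_n$. By Minkowski's inequality, the remainder contributes at most $Lb^s\int|v|^s|K|$ in norm. Extending the integral of the $\nu$th monomial to $\mathbb R^k$ costs at most $Lb^{|\nu|}(Lb)^{s-|\nu|}\int|v|^s|K|$. The extended integrals sum to $g_n(x)$, by the moment conditions on $K$. Now apply the contraction $E_t$. ∎

**Lemma 2.** *For square-integrable $\psi_i=\psi(Z_i)$ and $1\le t<n$,*
$$
\|E_t\psi_n-\bar\psi\|\le\frac{4\|\psi_1\|}{\sqrt{\min(t,n-t)}} .
$$

*Proof.* Let $a$ and $a'$ be the averages of the first $t$ and the last $n-t$ terms. The coefficients in $a'-a$ sum to zero, so exchangeability gives
$$
\|a'-a\|^2=\Big(\frac1t+\frac1{n-t}\Big)(E\psi_1^2-E\psi_1\psi_2)\le\frac{4\|\psi_1\|^2}{\min(t,n-t)} .
$$
Both $E_t\psi_n-a=E_t(a'-a)$ and $\bar\psi-a=(1-t/n)(a'-a)$ have norm at most $\|a'-a\|$. ∎

**Lemma 3.** *For $1\le r\le n/2$,*
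$$
\frac1n\sum_{t=0}^{n-1}\|G_t-G_r\|\le Ar^{-\beta}.\tag{2}
$$
*Consequently, for $h\le1$ and $\xi_i=\xi_i(h)$,*
$$
\bar\xi=G_r+\frac1n\sum_{i=1}^n(\xi_i-E_{i-1}\xi_i)+R,\qquad\|R\|\le A(h^s+r^{-\beta}).\tag{3}
$$
*The martingale term in (3) has norm at most $AN^{-1/2}$.*

*Proof.* Fix $1\le t<n$. Put $\ell=\min(t,n-t,r)$ and $b=\ell^{-1/(2s+k)}$. Lemma 1 gives $\|\xi_1(b)\|\le Ab^{-k/2}$. By Lemmas 1 and 2, both $G_t$ and $G_r$ lie within
$$
Ab^s+A(\ell b^k)^{-1/2}=2A\ell^{-\beta}
$$
of the same random variable $\bar\xi(b)$. Hence
$$
\|G_t-G_r\|\le A\{r^{-\beta}+t^{-\beta}+(n-t)^{-\beta}\}.
$$
Sum over $t$, using $\beta<1$ and $\|G_0-G_r\|\le A$, to obtain (2).

In (3), $R=n^{-1}\sum_t(E_t\xi_n-G_r)$, which is bounded by Lemma 1 and (2). The martingale increments are orthogonal and have second moments at most $Ah^{-k}$. ∎

The next lemma is a version of the martingale central limit theorem (Hall and Heyde (1980), Chapter 3). I include the proof because the variance need not converge.

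**Lemma 4.** *Let $d_i$, $r<i\le n$, be martingale differences for $(\mathcal G_i)$, and put $\sigma_i^2=E_{i-1}d_i^2$. Suppose that $\sum E|d_i|^p\to0$ and $\sum\sigma_i^2-w_n\xrightarrow{p}0$, where $w_n=O_p(1)$ is nonnegative and $\mathcal G_r$-measurable. Then $\sum d_i$ is asymptotically $N(0,w_n)$ given $\mathcal G_r$.*

*Proof.* By tightness we may take $|\lambda_n|\le B$ and work on the event $\{w_n\le B\}\in\mathcal G_r$. Replace $d_i$ by zero once $\sum_{j\le i}\sigma_j^2>B+1$. This is a predictable modification. The probability that it changes anything on $\{w_n\le B\}$ tends to zero. The process
$$
W_t=\exp\Big(\mathrm i\lambda_n\sum_{r<i\le t}d_i+\frac{\lambda_n^2}2\sum_{r<i\le t}\sigma_i^2\Big)
$$
is now uniformly bounded. Use $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^p$ and, for $y\ge0$, $|e^{-y}-1+y|\le y^{p/2}$. Since $\sigma_t^p\le E_{t-1}|d_t|^p$,
$$
|E_{t-1}W_t-W_{t-1}|\le A\big|E_{t-1}e^{\mathrm i\lambda_nd_t}-e^{-\lambda_n^2\sigma_t^2/2}\big|\le AE_{t-1}|d_t|^p .
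$$
Thus $E|E_rW_n-1|\to0$. On $\{w_n\le B\}$, bounded convergence lets us replace $\sum\sigma_i^2$ by $w_n$ in $W_n$. ∎

Conditional asymptotic normality is preserved when an $o_p(1)$ term is added. It is also preserved, with the variance rescaled, under multiplication by a $\mathcal G_r$-measurable $O_p(1)$ factor. When the variance is one, it implies that the conditional distribution function converges to $\Phi$ uniformly, in probability. To see this, pass to subsequences along which the conditional characteristic functions converge almost surely for almost every argument, and apply the theorems of Lévy and Pólya.

### A.3 Proof of Proposition 1

Write $m^*=m(x,\mathcal G_r)$, $\widehat f=\widehat f(x)$, $\widehat m=\widehat m(x)$ and $\widehat g=\bar\xi(h)$.

**Parts 1 and 2.** By Lemma 3, both $\widehat g-G_r$ and $\widehat f-F_r$ are $O_p(h^s+N^{-1/2}+r^{-\beta})$. By Condition 3, $F_r$ is bounded away from zero in probability, so $m^*=O_p(1)$. When $F_r$ and $\widehat f$ are positive,
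$$
\widehat m-m^*=\frac{(\widehat g-G_r)-m^*(\widehat f-F_r)}{\widehat f}.
$$
This proves both parts.

**Part 3, Step 1: the variance.** For $a\in\{0,1,2\}$, let $\psi_i=h^{-k}K_i^2Y_i^a$, and let $T\ge1$. By Lemma 1,
$$
\|\psi_i1\{|Y_i|\le T\}\|\le AT^2h^{-k/2},\qquad E[|\psi_i|1\{|Y_i|>T\}]\le AT^{2-p}.
$$
Lemma 2 therefore gives
$$
E|E_t\psi_n-\bar\psi|\le AT^2\{h^k\min(t,n-t)\}^{-1/2}+AT^{2-p}.
$$
Let $n\to\infty$ and then $T\to\infty$. Since $rh^k\to\infty$ and $N\to\infty$,
$$
E|E_r\psi_n-\bar\psi|\to0,\qquad \frac1n\sum_{t=r}^{n-1}E|E_t\psi_n-E_r\psi_n|\to0.\tag{4}
$$
Also $E|\psi_n|\le A$. Expand the squares in $v_n$ and $\widehat v$. The first limit in (4) and part 1 give $v_n=O_p(1)$ and $\widehat v-v_n\xrightarrow{p}0$.

**Step 2: the martingale.** Fix $B$, and put $\Omega_B=\{F_r>0,\ |m^*|\le B\}\in\mathcal G_r$ and $c=m^*1_{\Omega_B}$. The probability of $\Omega_B$ is close to one for large $B$ and $n$, so it suffices to argue on this event. For $i>r$ define
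$$
d_i=N^{-1/2}\{K_i(Y_i-c)-E_{i-1}[K_i(Y_i-c)]\}.
$$
By Lemma 1, $\sum E|d_i|^p\le AN^{1-p/2}\to0$ and $\|\sum d_i\|\le A$. Moreover,
$$
\sum_{i>r}E_{i-1}d_i^2=\frac1n\sum_{t=r}^{n-1}E_t[h^{-k}K_n^2(Y_n-c)^2]-\frac{h^k}n\sum_{t=r}^{n-1}\big(E_t[h^{-k}K_n(Y_n-c)]\big)^2 .
$$
The last term has mean at most $Ah^k$, by Lemma 1. Because $c$ is bounded and $\mathcal G_r$-measurable, (4) and $r/n\to0$ show that the first term is $w_n+o_p(1)$, where
$$
w_n=E_r[h^{-k}K_n^2(Y_n-c)^2].
$$
On $\Omega_B$ we have $w_n=F_r^2v_n$. By Lemma 4, $\sum d_i$ is asymptotically $N(0,w_n)$ given $\mathcal G_r$.

**Step 3: proof of (ii).** Subtract $c$ times the expansion (3) for $\widehat f$ from the expansion for $\widehat g$. On $\Omega_B$, $G_r-cF_r=0$. After multiplication by $\sqrt N$, the first $r$ martingale increments contribute $O_p(\sqrt{r/n})$. The remainders contribute $O_p(\sqrt N(h^s+r^{-\beta}))=o_p(1)$. Hence, on $\Omega_B$,
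$$
\sqrt N\,\widehat f\,(\widehat m-m^*)=\sum_{i>r}d_i+o_p(1).
$$
Divide by $\widehat f=F_r+o_p(1)$.

**Step 4: proof of (i).** Put $\mu_i=E[Y_i\mid\mathcal G_{i-1},X_i]$ and $d_i'=N^{-1/2}K_i(Y_i-\mu_i)$. Then $\sqrt N\,\widehat f\,(\widehat m-\widetilde m(x))=\sum_id_i'$ when $\widehat f\neq0$. The $d_i'$ are martingale differences with $Ed_i'^2\le A/n$, so the first $r$ of them are negligible. For $i>r$,
$$
d_i-d_i'=N^{-1/2}\{K_i(\mu_i-c)-E_{i-1}[K_i(\mu_i-c)]\}.
$$
Therefore $\|1_{\Omega_B}\sum_{i>r}(d_i-d_i')\|^2\le I_2$, where
$$
I_a=\frac1N\sum_{i>r}E[1_{\Omega_B}K_i^2|\mu_i-c|^a].
$$
Jensen's inequality and Lemma 1 give $I_p\le A$. Hölder's inequality gives $I_2\le I_1^{(p-2)/(p-1)}I_p^{1/(p-1)}$. It remains to show that $I_1\to0$.

Write $1_{\Omega_B}\operatorname{sgn}(\mu_i-c)=S_i(X_i)$, where $S_i$ is jointly measurable with respect to the Borel sets and $\mathcal G_{i-1}$. Take $|S_i|\le1$ and $S_i=0$ off $\Omega_B$. Conditioning on $\mathcal H_i$ gives
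$$
\begin{aligned}
h^{-k}E[1_{\Omega_B}K_i^2|\mu_i-c|]&=h^{-k}E[K_i^2S_i(X_i)(Y_i-c)]\\
&=\int_{|v|<1/(Lh)}K(v)^2\,E[S_i(x+hv)\,(g_i-cf_i)(x+hv)]\,dv+O(h^{k+2s}),
\end{aligned}
$$
where the last term accounts for $X_i\notin U$. By Assumption 1(ii), replacing $(g_i-cf_i)(x+hv)$ by its value at $x$ costs at most $Ah^{\min(s,1)}$. Conditioning on $\mathcal G_{i-1}$ then turns that value into $G_{i-1}-cF_{i-1}$. Since $G_r=cF_r$ on $\Omega_B$, the resulting integral is at most
$$
\kappa\big(\|G_{i-1}-G_r\|+B\|F_{i-1}-F_r\|\big).
$$
By (2), $I_1\le A(r^{-\beta}+h^{\min(s,1)})\to0$. Conclude as in Step 3. ∎

### A.4 Proof of Proposition 2

**Part 1.** By Proposition 1.3, $v_n$ is bounded away from zero in probability and $\widehat v/v_n\xrightarrow{p}1$. Also $\zeta_n=\sqrt{N/v_n}(\widehat m-m^*)$ is asymptotically $N(0,1)$ given $\mathcal G_r$. With probability tending to one, $T_n\le z$ is equivalent to
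$$
\zeta_n-z\big(\sqrt{\widehat v/v_n}-1\big)\le z-\delta_n .
$$
The left side is asymptotically $N(0,1)$ given $\mathcal G_r$, and the right side is $\mathcal G_r$-measurable. Uniform convergence of the conditional distribution function proves the first claim.

For the critical value $z>0$, the rejection probability is therefore $E\,\varpi(\delta_n)+o(1)$, where
$$
\varpi(\delta)=\Phi(-z-\delta)+\Phi(-z+\delta).
$$
This function is even and increases strictly with $|\delta|$ from $\alpha$ to one. The remaining claims follow.

**Part 2.** By Condition 4, Lemmas 1–3 apply to the array $(X_i,\varepsilon_i)$, which generates the same σ-fields $\mathcal G_t$. Put
$$
\xi_i=h^{-k}K_i\varepsilon_i,\qquad n'=n-r,\qquad a'=\frac1{n'}\sum_{i>r}\xi_i,\qquad a=E_r\xi_n=E_ra'.
$$
Then $a'-a=M+R'$, where
$$
M=\frac1{n'}\sum_{i>r}(\xi_i-E_{i-1}\xi_i),\qquad R'=\frac1{n'}\sum_{t=r}^{n-1}(E_t\xi_n-E_r\xi_n).
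$$
Lemma 1 and (2) give $\|M\|\le AN^{-1/2}$ and $\|R'\|\le A(h^s+r^{-\beta})=o(N^{-1/2})$.

We compute $E_0a'^2$ in two ways. Since $E_r(a'-a)=0$,
$$
E_0a'^2=E_0a^2+E_0M^2+o_p(1/N).
$$
Orthogonality of the increments and $\|E_t\xi_n\|\le A$ give $E_0M^2=E_0\xi_1^2/n'+O_p(1/n)$. On the other hand, exchangeability gives
$$
E_0a'^2=E_0\xi_1^2/n'+(1-1/n')E_0\xi_1\xi_2 .
$$
The diagonal terms cancel. Now $\gamma_n=(1-1/n)NE_0\xi_1\xi_2$, $E_0a^2=O_p(1)$ and $N/n\to0$. Hence
$$
\gamma_n=NE_0a^2+o_p(1).
$$
This proves $\min(\gamma_n,0)\xrightarrow{p}0$. The conditional Chebyshev inequality gives $\sqrt N a=O_p(\sqrt{\max(\gamma_n,0)})+o_p(1)$. Finally, by Lemma 1,
$$
a=G_r-m_0(x)F_r+O_p(h^s)=F_r\{m^*-m_0(x)\}+o_p(N^{-1/2}).
$$
Since $F_r$ and $v_n$ are bounded away from zero in probability, the bound on $\delta_n$ follows. ∎

### A.5 Proof of Proposition 3

**Construction.** Under $P_0$, let the observations be i.i.d. with the stated marginal law. Choose a smooth, compactly supported $\phi:\mathbb R^k\to[0,1]$ that equals one on the unit ball and has $\rho=\kappa^{-1/2}\int K\phi>0$. This is possible because $\int K=1$. Put
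$$
\tau^2=\int\phi^2,\qquad a_j=N^{-1/2}\phi(X_j/h),\qquad Q=\sum_ja_j^2 .
$$
Let $\chi:[0,\infty)\to[0,1]$ be Lipschitz, equal to one on $[0,\tau^2+1]$ and to zero beyond $\tau^2+2$. Define coefficients by $\sum_{l=-q}^qc_lz^l=(z-2+z^{-1})^q$, and set
$$
D=\chi(Q)\sum_{l=-q}^qc_l\prod_{j=1}^n(1+\mathrm i\,l\,a_jY_j).
$$
Since $c_l=c_{-l}$, $D$ is real. Also $|D|\le D_0=4^q\exp\{q^2(\tau^2+2)/2\}$. Put $\theta=1/(2D_0)$ and
$$
dP=(1+\theta D)\,dP_0 .
$$

The function $\sum_lc_le^{ly}=(2\cosh y-2)^q$ vanishes to order $2q$ at zero. So $\sum_lc_ll^d=0$ for $0\le d<2q$. Given the regressors, $D$ is therefore a linear combination of products of at least $2q$ distinct signs $Y_j$. It follows that $P$ is a probability measure, and that any $2q-1$ observations have the same joint law under $P$ as under $P_0$. This proves part 1. The density $1+\theta D$ lies in $[\frac12,\frac32]$, so $o_p$ and $O_p$ statements transfer from $P_0$ to $P$.

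**The assumptions.** Assumption 2 is clear. Under $P_0$, and hence under $P$, we have $\widehat f\xrightarrow{p}1$, $\widehat m\xrightarrow{p}0$ and $\widehat v\xrightarrow{p}\kappa$. This gives Condition 3.

Take $\mathcal H_i$ minimal. The conditional density of $Z_i$, relative to its marginal law, is $1+\theta D$ divided by an $\mathcal H_i$-measurable number in $[\frac12,\frac32]$. It depends on $X_i$ only through $a_i$, which lies in $[0,1]$ for large $n$. Moreover, $D$ is Lipschitz in $a_i$, uniformly in $n$ and in the other arguments. Indeed, $D$ vanishes if $\sum_{j\ne i}a_j^2>\tau^2+2$, and otherwise the products over $j\ne i$ are bounded. So $f_i$ and $g_i$ are bounded, and for $u$ in the cube,
$$
|f_i(u)-f_i(0)|+|g_i(u)-g_i(0)|\le A'N^{-1/2}1\{|u|>h\}\le A''|u|^s
$$
with constants $A',A''$ independent of $n$. The last step uses $N^{-1/2}=h^s(nh^{k+2s})^{-1/2}=O(h^s)$. Thus Assumption 1 holds, and so does Condition 4 with $m_0=0$.

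**The limit law.** Let $S_n=\sum_ja_jY_j$. Under $P_0$,
$$
Q\xrightarrow{p}\tau^2,\qquad T_n=(N\kappa)^{-1/2}\sum_jK_jY_j+o_p(1).
$$
By Lindeberg's theorem, $(T_n,S_n)$ converges to a centered normal pair $(T,S)$ with variances $1$ and $\tau^2$ and covariance $\rho$. Since $\max_ja_j\le N^{-1/2}$,
$$
\prod_j(1+\mathrm i\,l\,a_jY_j)=\exp(\mathrm i\,l\,S_n+l^2\tau^2/2)+o_p(1).
$$
As $D$ is bounded, it follows that under $P$
$$
Ee^{\mathrm i\lambda T_n}\to e^{-\lambda^2/2}+\theta\sum_lc_l\,Ee^{\mathrm i\lambda T+\mathrm ilS+l^2\tau^2/2}=e^{-\lambda^2/2}\Big(1+\theta\sum_lc_le^{-l\rho\lambda}\Big).
$$
This is the limit in part 2.

Finally, $T_n=\sqrt{N/\kappa}\,\widehat m+o_p(1)$. If σ-fields and centerings as in part 3 existed, conditioning on $\mathcal G$ would give $\limsup|Ee^{\mathrm i\lambda T_n}|\le e^{-\lambda^2/2}$. For $\lambda\ne0$ this contradicts part 2. ∎

## References

[1] Andrews, D. W. K. (2005). "Cross-section regression with common shocks." *Econometrica* 73, 1551–1585.

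[2] Berti, P., L. Pratelli and P. Rigo (2004). "Limit theorems for a class of identically distributed random variables." *Annals of Probability* 32, 2029–2052.

[3] Deb, N. (2025). "Pivotal CLTs for pseudolikelihood via conditional centering in dependent random fields." arXiv:2510.04972.

[4] Hall, P. and C. C. Heyde (1980). *Martingale Limit Theory and Its Application.* Academic Press.

[5] Hallin, M., Z. Lu and L. T. Tran (2004). "Local linear spatial regression." *Annals of Statistics* 32, 2469–2500.

[6] Janson, S. (1988). "Some pairwise independent sequences for which the central limit theorem fails." *Stochastics* 23, 439–448.

[7] Jenish, N. (2012). "Nonparametric spatial regression under near-epoch dependence." *Journal of Econometrics* 167, 224–239.

[8] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

[9] Leung, M. P. (2022). "Dependence-robust inference using resampled statistics." *Journal of Applied Econometrics* 37, 270–285.

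[10] Montanari, A. (2008). "Estimating random variables from random sparse observations." *European Transactions on Telecommunications* 19, 385–403.

[11] Pruss, A. R. (1998). "A bounded N-tuplewise independent and identically distributed counterexample to the CLT." *Probability Theory and Related Fields* 111, 323–332.

[12] Raghavendra, P. and N. Tan (2012). "Approximating CSPs with global cardinality constraints using SDP hierarchies." *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms.*

[13] Robinson, P. M. (2011). "Asymptotic theory for nonparametric regression with spatial data." *Journal of Econometrics* 165, 5–19.

[14] Schafgans, M. and V. Zinde-Walsh (2026). "Multivariate kernel regression in vector and product metric spaces." arXiv:2601.03750.

[15] Shimizu, Y. (2024). "Nonparametric regression under cluster sampling." arXiv:2403.04766.

[16] Song, K. (2016). "Ordering-free inference from locally dependent data." Working paper.

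[17] Souza-Rodrigues, E. A. (2016). "Nonparametric regression with common shocks." University of Toronto, July 2016.

[18] Weber, N. C. (1980). "A martingale approach to central limit theorems for exchangeable random variables." *Journal of Applied Probability* 17, 662–673.

[19] Wu, W. B. and J. Mielniczuk (2002). "Kernel density estimation for linear processes." *Annals of Statistics* 30, 1441–1459.
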